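# On the Optimality of Exponential Smoothing for Degenerate Finite Minimax Problems

Claude

*Autonomous unpublished manuscript*

This paper determines how fast gradient steps on the exponential smoothing of a finite minimax problem can converge. We give a schedule of stepsizes and precision parameters, fixed before the computations start, that reaches tolerance $t$ in $O(\log^2(1/t))$ steps near any minimizer with quadratic growth. Convexity, linear independence and strict complementarity are not required, and for convex problems the result is global. Earlier bounds for gradient-based smoothing are powers of $1/t$, even under strong convexity. We also prove a matching lower bound. On problems for which all constants of our analysis are absolute, every deterministic first-order algorithm needs $\frac14\log^2(1/t)$ evaluations, even if an evaluation returns all function values or any linear combination of the gradients. For schedules fixed in advance, the rate cannot be improved even for two quadratic functions of two variables.

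**Key Words.** Finite minimax, exponential smoothing, quadratic growth, rate of convergence, lower complexity bounds.

## 1 Introduction

We consider the finite minimax problem

$$(P)\quad \min_{x\in\mathbb R^d}\psi(x),\qquad \psi(x)\triangleq\max_{j\in Q}f^j(x),\tag{1}$$

where $Q\triangleq\{1,\dots,q\}$, $q\ge2$, and the functions $f^j:\mathbb R^d\to\mathbb R$ are twice continuously differentiable. Worst-case design, discretized semi-infinite programs, $\ell_1$ and $\ell_\infty$ fitting, and exact penalty functions lead to problems of this form; see [1].

Smoothing algorithms replace $\psi(\cdot)$ by the exponential penalty function of [2] and apply a method for smooth problems [3, 4]. A gradient step requires one pass over the functions and no subproblem, but the smoothed problem becomes ill-conditioned as its precision grows. Pee and Royset [4] quantify this trade-off. For strongly convex functions, they bound the number of Armijo gradient steps needed for tolerance $t$ by $O((1/t)\log(1/t))$. They also show that no choice of the precision parameter improves the exponent in their error bound.

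Acceleration [5] with restarts reduces the count to about $t^{-1/2}$ for convex problems with quadratic growth [6], and recent work continues to quote this bound as the price of smoothing [7]. Linear convergence of smoothing is known for polyhedral problems [8]. The methods in [9, 10] improve the joint dependence on $q$ and $t$, but remain polynomial in $1/t$.

Faster rates for nonlinear problems have required either subproblems or additional assumptions. Sequential quadratic programming (SQP) converges linearly under quadratic growth [11], and related results hold for prox-linear and bundle-level methods [12, 13]. These methods solve a quadratic program in every iteration. Multiplier and primal-dual methods converge linearly when a single multiplier vector satisfies the second-order sufficient condition [14], or under monotonicity and an error bound [15]. Quadratic growth is weaker. For example, the three functions

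$$f^j(x)=\operatorname{Re}\big(e^{2\pi \mathrm i j/3}(x^1+\mathrm i x^2)^2\big)$$

give $\psi(x)\ge\|x\|^2/2$. Every combination of them is harmonic, so none has a strict local minimizer.

The closest result that avoids subproblems is due to Davis and Jiang [16]. Their adaptive method needs $O(\log^3(1/t))$ evaluations locally. It uses only values and subgradients of $\psi(\cdot)$ and applies beyond (1). For (1), however, its analysis assumes affinely independent active gradients and strict complementarity, in addition to quadratic growth. Survey descent [17] relies on similar conditions.

This paper shows that ill-conditioning does not confine smoothing to polynomial rates, and identifies the rate that is attainable. First, we construct an iteration

$$x_{k+1}=x_k-\alpha_k\nabla\psi_{p_k}(x_k),\tag{2}$$

where $\psi_p(\cdot)$ is the smoothed function and the pairs $(\alpha_k,p_k)$ are set in advance. Under quadratic growth alone, its error is locally $O(\exp(-c\sqrt k))$. The schedule lowers the precision at the start of every cycle and takes one long step at the end. To our knowledge, this is the first polylogarithmic bound under this assumption for a method without subproblems.

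Second, we prove that $\log^2(1/t)$ is the right order for all deterministic first-order algorithms, if the bound is to be free of explicit dependence on $d$ and $q$. The lower bound permits line searches, multiplier estimates and unlimited memory.

Several ingredients have precedents. Many short steps followed by a long one are used for smooth problems with separated curvature scales in [18, 19], and for smooth problems with fourth-order growth in [20, 21]. Geometric refinement of the precision appears in [8]. Singling out the functions that carry a positive multiplier is familiar from the exponential penalty path [22] and from logistic regression [23]. Our main lower bound uses the resisting oracle of [24], with rotations of both the variables and the equations as in [25]. We believe that the schedule, its analysis in the degenerate nonconvex case, and the hard instances are new.

Section 2 collects facts about smoothing. Section 3 states the algorithm and derives its rate and complexity. Section 4 contains the lower bounds.

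## 2 Exponential Smoothing

For $p>0$, let

$$\psi_p(x)\triangleq\frac1p\log\sum_{j\in Q}\exp(pf^j(x)).$$

It is convenient to index this function by its approximation error. For $\tau>0$, we write $\Psi_\tau\triangleq\psi_p$ with $p=(\log q)/\tau$, and

$$\mu^j_\tau(x)\triangleq\frac{\exp(pf^j(x))}{\sum_{l\in Q}\exp(pf^l(x))}.$$

Norms are Euclidean unless indicated otherwise, and superscripts denote components of vectors.

**Proposition 2.1.** *For all $x,v\in\mathbb R^d$, $\tau>0$ and $j\in Q$,*

$$\psi(x)\le\Psi_\tau(x)\le\psi(x)+\tau,\qquad \sum_{j\in Q}\mu_\tau^j(x)f^j(x)\ge\psi(x)-\tau,\tag{3}$$

$$q^{-1-(\psi(x)-f^j(x))/\tau}\le\mu_\tau^j(x)\le q^{-(\psi(x)-f^j(x))/\tau}.\tag{4}$$

*Moreover, $\nabla\Psi_\tau(x)=\sum_j\mu_\tau^j(x)\nabla f^j(x)$, and*

$$\langle v,\nabla^2\Psi_\tau(x)v\rangle=\sum_{j\in Q}\mu_\tau^j(x)\Big[\langle v,\nabla^2f^j(x)v\rangle+\frac{\log q}{\tau}\langle\nabla f^j(x)-\nabla\Psi_\tau(x),v\rangle^2\Big].\tag{5}$$

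**Proof.** The first part of (3) and the derivatives are in Proposition 2.1 of [4]. The difference $\Psi_\tau(x)-\sum_j\mu_\tau^j(x)f^j(x)$ is the entropy of the weights divided by $p$, and is therefore at most $\tau$. The bounds (4) hold because $\sum_l\exp(p[f^l(x)-\psi(x)])\in[1,q]$. □

## 3 Rate of Convergence and Run-Time Complexity

Given a parameter $K$, a *short step at level $\tau$* replaces $x$ by $x-(\tau/K)\nabla\Psi_\tau(x)$. We study the following algorithm.

**Algorithm 3.1.** Smoothing Gradient Algorithm with Cyclic Precision

**Data:** $x_0\in\mathbb R^d$.

**Parameters:** Integers $K,N\ge2$, and $r_0\in(0,1)$.

**Step 0.** Set $x=x_0$, $r=r_0$, $T=900K^5$, and $\alpha=1/(144K^3)$.

**Step 1.** Set $\tau=r/N^2$ and take $N^3$ short steps at level $\tau$.

**Step 2.** While $\tau>r^2/(3K)$, halve $\tau$ and take $T$ short steps at the new level.

**Step 3.** Take $\lceil N\log(1/r)\rceil$ further short steps at level $\tau$.

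**Step 4.** Replace $x$ by $x-\alpha\nabla\Psi_\tau(x)$, replace $r$ by $(1-\alpha/(4K))r$, and go to Step 1. □

No decision in the algorithm depends on $x$, so it has the form (2) with an open-loop schedule. We let $x_k$ be the point after $k$ gradient steps and call one pass through Steps 1–4 a *cycle*.

The number $r$ bounds the distance to the minimizer. Step 1 pushes the functions that carry no multiplier well below the maximum. Step 2 raises the precision until differences of order $r^2$ are resolved. Step 3 removes the part of the gradient that lies in the ill-conditioned directions. What remains has norm $O(r)$, so that Step 4 can use a stepsize independent of the precision.

### 3.1 Structure of the Ill-Conditioning

**Assumption 3.1.** *There are $x^*\in\mathbb R^d$ and $m>0$ such that $\psi(x)\ge\psi(x^*)+m\|x-x^*\|^2$ for all $x$ near $x^*$.* □

We write

$$\psi^*\triangleq\psi(x^*),\qquad \Delta(x)\triangleq\psi(x)-\psi^*,\qquad a_j\triangleq\nabla f^j(x^*),\qquad w\triangleq x-x^*.$$

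We also use the remainder

$$\rho^j(x)\triangleq\langle\nabla f^j(x)+a_j,w\rangle-2\big(f^j(x)-f^j(x^*)\big),\tag{6}$$

which vanishes for quadratic functions and is $o(\|w\|^2)$ in general.

The next definition lists every quantity that enters our analysis. Proposition 3.1 shows that it adds nothing to Assumption 3.1. We need it to compare upper and lower bounds on the same class of problems.

**Definition 3.1.** *Let $K\ge2$ be an integer and $\omega:(0,\infty)\to(0,1]$. We say that (P) has constants $(K,\omega)$ at $x^*$ if there is a nonempty set $J\subseteq Q$ with the following properties. Here $\Pi$ is the orthogonal projector onto $\operatorname{span}\{a_j:j\in J\}$, and $\|w\|\le1/K$, $\tau\in(0,1/K]$, $j\in Q$ and $B>0$ are arbitrary.*

*(i) $\|\nabla f^j(x)\|\le K$, $\|\nabla^2f^j(x)\|\le K$, and $\nabla^2\Psi_\tau(x)\preceq(K/\tau)I$.*

*(ii) $\Delta(x)\ge\|w\|^2/K+|\rho^j(x)|$.*

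*(iii) $\|\Pi w\|\le K\Delta(x)$.*

*(iv) If $\|\nabla\Psi_\tau(x)\|\le1/K$, then $\Delta(x)\le K(\tau+\|w\|^2)$.*

*(v) If $\Delta(x)\le B\tau$ and $\tau\le\omega(B)$, then $\langle v,\nabla^2\Psi_\tau(x)v\rangle\ge\omega(B)\|v\|^2/\tau$ for all $v$ with $\|\Pi v\|\ge\|v\|/2$.*

*(vi) If $\max\{\|\nabla\Psi_\tau(x)\|,\|w\|,\tau\}\le\omega(B)$ and $j\notin J$, then $f^j(x)\le\psi(x)-B\tau$.* □

Each property is preserved when $K$ is increased or $\omega$ is decreased.

**Proposition 3.1.** *Suppose that Assumption 3.1 holds. Then (P) has constants $(K,\omega)$ at $x^*$ for some $K$ and $\omega$.*

**Proof.** Let $\Lambda$ be the set of probability vectors $\lambda$ that are supported on the functions active at $x^*$ and satisfy $\sum_j\lambda^ja_j=0$. It is convex, and it is nonempty because $x^*$ is a local minimizer. Let $J$ be the union of the supports of its elements, and fix $\lambda\in\Lambda$ with support $J$. Let $L$ bound all gradients and Hessians on the unit ball around $x^*$.

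For large $K$, property (i) follows from (5). Property (ii) follows from Assumption 3.1 and $\rho^j(x)=o(\|w\|^2)$.

(iii) Let $v\ne0$ be in the range of $\Pi$. The numbers $\langle a_j,v\rangle$, $j\in J$, are not all zero, and their $\lambda$-average is zero. Hence one of them is positive. By compactness of the unit sphere, there is a constant $C$ such that

$$\|\Pi w\|\le C\max_{j\in J}\langle a_j,w\rangle\le C\big(\Delta(x)+L\|w\|^2/2\big).$$

Assumption 3.1 now gives (iii).

(iv) There is a $\gamma>0$ such that each of the finitely many sets $\operatorname{conv}\{a_j:j\in\Omega\}$, $\Omega\subseteq Q$, either contains the origin or lies at distance at least $\gamma$ from it. Let $K\ge L$, suppose that $\Delta(x)>K(\tau+\|w\|^2)$, and put

$$\Omega=\{j:f^j(x)\ge\psi^*+\Delta(x)/2\}.$$

For $j\in\Omega$ we have $\langle a_j,w\rangle\ge\Delta(x)/2-L\|w\|^2/2>0$. Thus the corresponding convex hull does not contain the origin. By (4), the weights outside $\Omega$ sum to at most $q^{1-K/2}$. Consequently,

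$$\|\nabla\Psi_\tau(x)\|\ge\gamma-L/K-2Lq^{1-K/2},$$

which exceeds $1/K$ for large $K$. We now fix $K$.

(v) If $\Delta(x)\le B\tau$, then $\|w\|^2\le KB\tau$ by (ii), and

$$\sum_{j\in J}\lambda^j(\psi(x)-f^j(x))\le\Delta(x)+L\|w\|^2/2\le B(1+LK)\tau.$$

By (4), there is a $\kappa>0$, independent of $x$ and $\tau$, such that $\mu_\tau^j(x)\ge\kappa\lambda^j$ for all $j$. By (5), $\langle v,\nabla^2\Psi_\tau(x)v\rangle+L\|v\|^2$ is then at least $\kappa(\log q)/\tau$ times the variance of $\langle\nabla f^j(x),v\rangle$ under $\lambda$.

As $\tau\to0$ we have $x\to x^*$, and this variance tends to $\sum_j\lambda^j\langle a_j,v\rangle^2$, uniformly over unit vectors $v$. The limit is at least a positive multiple of $\|\Pi v\|^2$. Hence (v) holds if $\omega(B)$ is small enough.

(vi) Suppose that no value of $\omega(B)$ works. Then there are $j\notin J$, $x_i\to x^*$ and $\tau_i\to0$ such that $\nabla\Psi_{\tau_i}(x_i)\to0$ and $f^j(x_i)>\psi(x_i)-B\tau_i$. By (3), any accumulation point of the weights $\mu_{\tau_i}(x_i)$ belongs to $\Lambda$. By (4), its $j$th component is at least $q^{-1-B}$. This contradicts $j\notin J$. □

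When $J=Q$, fewer properties need to be checked.

**Lemma 3.1.** *Suppose that (i), (ii), (iii) and (v) hold with $J=Q$ and constants $(K,\omega)$. Then (P) has constants $(4K,\omega)$ at $x^*$.*

**Proof.** Property (vi) is vacuous. Let $g=\nabla\Psi_\tau(x)$ satisfy $\|g\|\le1/(4K)$. Since $\Pi a_j=a_j$ for all $j$, properties (iii) and (i) and the bound (3) give

$$\frac{\Delta(x)}4\ge\langle g,\Pi w\rangle\ge\sum_j\mu_\tau^j(x)\langle a_j,w\rangle-K\|w\|^2\ge\Delta(x)-\tau-2K\|w\|^2.$$

This implies (iv) with $4K$ in place of $K$. □

### 3.2 Progress in One Cycle

In this subsection, (P) has constants $(K,\omega)$ at $x^*$.

**Lemma 3.2.** *Suppose that $\|w\|+\tau\le1/K$. Let $x_+$ result from a short step at level $\tau$ from $x$, and let $g$ and $g_+$ be the gradients of $\Psi_\tau(\cdot)$ at $x$ and $x_+$. Then $\|x_+-x\|\le\tau$, and*

$$\Psi_\tau(x_+)\le\Psi_\tau(x)-\tau\|g\|^2/(2K),\tag{7}$$

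$$\|x_+-x^*\|^2\le(1+\tau)\|w\|^2+3\tau^2,\tag{8}$$

$$\|g_+\|^2\le(1+\tau)\big(\|g\|^2-(\tau/K)\langle g,Hg\rangle\big)\le(1+\tau)^2\|g\|^2,\tag{9}$$

*where $H$ is the average of $\nabla^2\Psi_\tau(\cdot)$ over the segment from $x$ to $x_+$.*

**Proof.** Since $\|g\|\le K$, the step has length at most $\tau$ and stays within $1/K$ of $x^*$. On that ball, $-KI\preceq\nabla^2\Psi_\tau\preceq(K/\tau)I$ by (i) and (5). The upper bound gives (7). The lower bound and (3) give

$$\langle g,w\rangle\ge\Psi_\tau(x)-\Psi_\tau(x^*)-K\|w\|^2/2\ge-\tau-K\|w\|^2/2,$$

and (8) follows by expanding the square. Finally, $g_+=Dg$, where $D=I-(\tau/K)H$ satisfies $0\preceq D\preceq(1+\tau)I$. Thus $D^2\preceq(1+\tau)D$, which gives (9). □

**Proposition 3.2.** *Let $\omega_1=\omega(2K(T+1)+1)$ and $\omega_2=\omega(26K^2)$, and suppose that*

$$N\ge\max\{T,\ 2880K^4,\ 16K^2/\omega_1^2,\ 4K/\omega_2\}.\tag{10}$$

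*There is an $\bar r\in(0,1/(3K)]$, depending only on $K$, $\omega$ and $N$, with the following property. If a cycle starts with $\|x-x^*\|\le r\le\bar r$, then all its iterates lie within $2r$ of $x^*$, and it ends with $\|x-x^*\|\le(1-\alpha/(4K))r$.*

**Proof.** Throughout, "small $r$" refers to a threshold that depends only on $K$, $\omega$ and $N$. We let $g$ denote the current smoothed gradient and put $\tau_0=r/N^2$.

For small $r$, we have $\tau_0>r^2/(3K)$. Hence every level in the cycle satisfies $r^2\le6K\tau$, and the final level satisfies $\tau\le r^2/(3K)$.

The levels of the short steps sum to $N^3\tau_0$ in Step 1, to at most $T\tau_0$ in Step 2, and, for small $r$, to at most $\tau_0$ in Step 3. Over all short steps, therefore,

$$\sum\tau\le2Nr,\qquad\sum\tau^2\le2r^2/N.$$

By induction using (8), Lemma 3.2 applies to every short step, and all iterates before Step 4 satisfy

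$$\|w\|^2\le e^{2Nr}(1+6/N)r^2\le(1+10/N)r^2\le4r^2\tag{11}$$

for small $r$. By (9), $\|g\|$ grows by a factor of at most $e^{2Nr}\le2$ along any run of short steps at one level.

We combine this with (7) and $\Psi_\tau\ge\psi^*$. If a run of $n$ short steps starts with $\Psi_\tau(x)-\psi^*\le B\tau$, then some iterate has $\|g\|^2\le2KB/n$. The run therefore ends with

$$\|g\|^2\le8KB/n.\tag{12}$$

*Step 1.* Initially, $\Psi_{\tau_0}(x)-\psi^*\le Kr+\tau_0\le2KN^2\tau_0$. By (12) and (10), Step 1 ends with

$$\|g\|\le4K/\sqrt N\le\min\{\omega_1,1/(2K)\}.$$

For small $r$, property (vi) gives $\psi(x)-f^j(x)\ge(2K(T+1)+1)\tau_0$ for $j\notin J$. Steps 2 and 3 move $x$ by at most $(T+1)\tau_0$, and $\psi-f^j$ is $2K$-Lipschitz. Throughout these two steps, therefore,

$$f^j(x)\le\psi(x)-\tau_0\qquad\text{for all }j\notin J.\tag{13}$$

*Step 2.* We claim that every level ends with $\|g\|\le1/(2K)$. If this holds at level $2\tau$, then (iv), (3) and (11) show that level $\tau$ starts with

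$$\Psi_\tau(x)-\psi^*\le K(2\tau+4r^2)+\tau\le27K^2\tau.$$

By (12), it ends with $\|g\|^2\le216K^3/T\le1/(4K^2)$, as claimed.

*Step 3.* All iterates in this step have $\|g\|\le1/K$. By (iv),

$$\Delta(x)\le K(\tau+4r^2)\le\min\{25K^2\tau,\ 5Kr^2\}.\tag{14}$$

It follows that $\Delta\le26K^2\tau$ on the segments joining consecutive iterates.

Now $\tau_0/\tau\ge3K/(N^2r)$. For small $r$, (4) and (13) yield

$$\sum_{j\notin J}\mu_\tau^j(x)\le q^{1-\tau_0/\tau}\le2^{1-\tau_0/\tau}\le r^2.\tag{15}$$

For $j\in J$ we have $(I-\Pi)a_j=0$ and $\|\nabla f^j(x)-a_j\|\le2Kr$. Hence $\|(I-\Pi)g\|\le3Kr$.

Whenever $\|g\|\ge6Kr$, we thus have $\|\Pi g\|\ge\|g\|/2$. For small $r$, (v) and (9) then give

$$\|g_+\|^2\le(1+\tau)(1-\omega_2/K)\|g\|^2\le e^{-\omega_2/(2K)}\|g\|^2.$$

By (10), $\lceil N\log(1/r)\rceil$ such contractions would bring $\|g\|$ below $r$. Therefore some iterate has $\|g\|\le6Kr$, and Step 3 ends with

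$$\|g\|\le12Kr.\tag{16}$$

*Step 4.* Let $\bar a=\sum_j\mu_\tau^j(x)a_j$. By (16) and (11), $\|\bar a\|\le14Kr$. By (15), $\|(I-\Pi)\bar a\|\le Kr^2$. By (iii) and (14), $\|\Pi w\|\le5K^2r^2$. Consequently,

$$|\langle\bar a,w\rangle|\le\|\bar a\|\,\|\Pi w\|+\|(I-\Pi)\bar a\|\,\|w\|\le72K^3r^3.$$

We average (6) with the weights $\mu_\tau^j(x)$, and use $f^j(x^*)\le\psi^*$, (3) and (ii). For small $r$,

$$\begin{aligned}\langle g,w\rangle&\ge2(\Delta(x)-\tau)-\max_j|\rho^j(x)|-\langle\bar a,w\rangle\\&\ge\frac{2\|w\|^2}K-\frac{2r^2}{3K}-72K^3r^3\ \ge\ \frac{2\|w\|^2-r^2}{K}.\end{aligned}$$

By (16), $\alpha^2\|g\|^2\le\alpha r^2/K$. Together with (11), this gives

$$\|w-\alpha g\|^2\le\Big(1-\frac{4\alpha}K\Big)\|w\|^2+\frac{3\alpha}Kr^2\le\Big(1-\frac\alpha K+\frac{10}N\Big)r^2.$$

By (10), $10/N\le\alpha/(2K)$, so the right-hand side is at most $(1-\alpha/(4K))^2r^2$. □

### 3.3 Complexity

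**Theorem 3.1.** *Suppose that Assumption 3.1 holds, and let $(K,\omega)$ be constants of (P) at $x^*$. Let $N$ satisfy (10), and let $\|x_0-x^*\|\le r_0\le\bar r$. Then Algorithm 3.1 satisfies*

$$\|x_k-x^*\|+\psi(x_k)-\psi^*\le C\exp(-c\sqrt k)\qquad\text{for all }k\ge0,\tag{17}$$

*where $c,C>0$ depend only on $K$, $N$ and $r_0$. In particular, tolerance $t$ is reached after $O(\log^2(1/t))$ gradient steps.*

**Proof.** Let $r_i=(1-\alpha/(4K))^ir_0$. By Proposition 3.2 and induction, the iterates of cycle $i$ satisfy $\|w\|\le2r_i$, and hence $\Delta(x)\le2Kr_i$. Cycle $i$ contains at most

$$N^3+T\lceil\log_2(3K/r_i)\rceil+\lceil N\log(1/r_i)\rceil+1\le C'(i+1)$$

steps, where $C'$ depends only on $K$, $N$ and $r_0$. If $x_k$ belongs to cycle $i$, then $k\le C'(i+1)^2$, and (17) follows. □

**Corollary 3.1.** *Suppose that the functions $f^j(\cdot)$ are convex and Assumption 3.1 holds, as is the case when they are strongly convex. Then for every $x_0\in\mathbb R^d$ there are $c,C>0$ such that (17) holds for Algorithm 3.1, preceded by finitely many gradient steps with constant stepsize and precision.*

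**Proof.** Choose $K$, $N$ and $r_0$ as in Theorem 3.1. By convexity and (ii), $\psi(\cdot)$ is coercive and $\Delta(x)\ge r_0^2/K$ whenever $\|w\|\ge r_0$. Let $\tau=r_0^2/(2K)$. With a sufficiently small constant stepsize, the gradient method drives the convex, coercive function $\Psi_\tau(\cdot)$ to its minimum, which is at most $\psi^*+\tau$. After finitely many steps $\Delta(x)<r_0^2/K$, so $\|w\|<r_0$, and Theorem 3.1 applies. □

The parameters need not be known. They can all be taken rational, so we may enumerate the possible choices and give the $l$th one a fraction $2^{-l}$ of the steps. The best function value found is then at most $\psi^*+C\exp(-c\sqrt k)$, with different constants.

A step of Algorithm 3.1 evaluates each function and gradient once. The sums in Section 2 can be accumulated in $O(d)$ storage. For fixed $d$, with the cost model of [4], the run time is therefore $O(q\log^2(1/t))$ on any family of problems with common constants. The corresponding bound in [4] is $O(q\log q\,(1/t)\log(1/t))$. Unlike the constants in [4], however, $K$ and $\omega$ may deteriorate as a discretization is refined.

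A sum of maxima, such as an $\ell_1$ penalty or a hinge loss, is also of the form (1). Its smoothing $\psi_p(\cdot)$ is the sum of the smoothings of its terms. The cost of a step is then proportional to the size of the sum, even though $q$ is exponentially large.

## 4 Lower Bounds

### 4.1 General First-Order Algorithms

A *first-order algorithm* knows $d$ and $q$, and learns about (P) through evaluations of two kinds:

(a) for $x,v\in\mathbb R^d$ of its choice, it receives $f^j(x)$ and $\langle\nabla f^j(x),v\rangle$ for all $j\in Q$;

(b) for $x\in\mathbb R^d$ and $\mu\in\mathbb R^q$ of its choice, it receives $\sum_j\mu^j\nabla f^j(x)$.

All other computation is free. A step of (2) costs two evaluations. The model also includes subgradient, bundle, primal-dual and secant-based Quasi-Newton methods. It includes first-order SQP methods as well, which are charged for each product with the Jacobian or its transpose.

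**Theorem 4.1.** *There are absolute $K_0$ and $\omega_0$ with the following property. Let $\delta>0$, let $t>0$ be sufficiently small in terms of $\delta$, and consider any deterministic first-order algorithm that makes at most $\frac14\log^2(1/t)$ evaluations. Then there is a problem (P), with $d=O(\log^2(1/t))$, such that*

*(i) (P) has constants $(K_0,\omega_0)$ at its unique global minimizer $x^*$, and $\|x^*\|\le\delta$;*

*(ii) the output $\hat x$ of the algorithm satisfies $\psi(\hat x)-\psi^*>t$.*

For $\delta=r_0$, Theorem 3.1 solves all these problems from $x_0=0$ in $O(\log^2(1/t))$ evaluations with a single schedule. The two bounds therefore match.

The construction places a coordinate of $x^*$ of size $2^{-s}$ at the end of a chain of $s$ equations. A chain stays hidden until the preceding one has been traversed.

Fix integers $2\le s_0\le s_1$ and let $n=\sum_{s=s_0}^{s_1}s$. We divide $\xi\in\mathbb R^n$ into consecutive blocks $(\xi^{s,1},\dots,\xi^{s,s})$, $s=s_0,\dots,s_1$. We put

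$$z^s=\xi^{s,s},\qquad y^s=z^s-2^{-s},\qquad y^{s_0-1}=0.$$

Define $F:\mathbb R^n\to\mathbb R^n$, with components in the same order, by

$$\begin{aligned}F^{s,1}(\xi)&=\xi^{s,1}-2^{1-s}z^s-(y^s)^2+\tfrac14(y^{s-1})^2,\\ F^{s,i}(\xi)&=\xi^{s,i}-2\xi^{s,i-1},\qquad i=2,\dots,s.\end{aligned}\tag{18}$$

The point $\xi_*$ with $\xi_*^{s,i}=2^{i-2s}$ satisfies $F(\xi_*)=0$ and $\|\xi_*\|\le2^{1-s_0}$.

Fix a smooth function $b:\mathbb R\to\mathbb R$ with support in $[-1/2,1/2]$ and $b'(0)=2$. Let $\bar b$ bound $|b|$, $|b'|$ and $|b''|$, let $\eta=1/(400\bar b)$, and set

$$\chi(\xi)=\sum_s4^{-s}b(2^sz^s),\qquad\phi(\xi)=\eta\big(\|y\|^2+\chi(\xi)\big).$$

Let $d=3n$. Fix vectors $\sigma_1,\dots,\sigma_M\in\{-1,1\}^d$ such that the components of a uniformly chosen one, $\sigma$, are unbiased and four-wise independent. The list of all sign vectors will do, and $M=O(d^2)$ is possible [26]. Then $\mathbb E\langle\sigma,u\rangle^2=\|u\|^2$ and $\mathbb E\langle\sigma,u\rangle^4\le3\|u\|^4$. By Hölder's inequality,

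$$\|u\|/\sqrt3\le h(u)\triangleq\mathbb E|\langle\sigma,u\rangle|\le\|u\|.\tag{19}$$

Let $c_j$, $j\in Q$, list the $q=2^M$ vectors $M^{-1}\sum_l\pm\sigma_l$. Then $h(u)=\max_j\langle c_j,u\rangle$. By (19), the vectors $c_j$ span $\mathbb R^d$ and have norm at most one.

For matrices $U,V\in\mathbb R^{d\times n}$ with orthonormal columns, our problem is

$$f^j(x)=\|x\|^2-\|U^Tx\|^2+\phi(U^Tx)+\langle c_j,VF(U^Tx)\rangle,\qquad j\in Q.\tag{20}$$

**Lemma 4.1.** *The problem (20) has the unique global minimizer $x^*=U\xi_*$, with $\psi^*=0$. It has constants $(K_0,\omega_0)$ at $x^*$ that are independent of $s_0$, $s_1$, $M$, $U$ and $V$. Moreover, $\psi(x)\ge\|y\|_\infty^2/14$ for all $x$, where $y$ corresponds to $\xi=U^Tx$.*

**Proof.** Write the components $F^{s,i}$, $i\ge2$, as $e=E\xi$, and note that $E\xi_*=0$. The triangle inequality gives

$$\|u\|\le\|E^Tu\|\le3\|u\|\ \text{ for all }u,\qquad\|\xi-\xi_*\|\le2\|y\|+\|e\|.\tag{21}$$

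For the last bound, apply $\xi^{s,i-1}=(\xi^{s,i}-e^{s,i})/2$ to $\xi-\xi_*$. By telescoping,

$$\xi^{s,1}-2^{1-s}z^s=-\sum_{i=2}^s2^{1-i}e^{s,i},\tag{22}$$

and the right-hand side is at most $\|e\|$ in absolute value. Choosing $s$ with $|y^s|=\|y\|_\infty$, we obtain $\|F(\xi)\|\ge\frac34\|y\|_\infty^2-\|e\|$. We also have $\|F(\xi)\|\ge\|e\|$. With $G(x)=VF(U^Tx)$, it follows from (19) that

$$h(G(x))\ge(\|e\|+\|y\|_\infty^2)/7.\tag{23}$$

A block contributes to $\chi$ or $\nabla\chi$ only if $\frac122^{-s}\le|y^s|\le\frac322^{-s}$. The numbers $4^{-s}$ of these blocks sum to at most $6\|y\|_\infty^2$. Hence

$$|\chi(\xi)|\le6\bar b\|y\|_\infty^2,\qquad|\langle\nabla\chi(\xi),\xi-\xi_*\rangle|\le9\bar b\|y\|_\infty^2.$$

The function $\chi$ vanishes near $\xi_*$, and all other terms of (20) are quadratic. Therefore

$$\eta|\chi(\xi)|+|\rho^j(x)|\le27\eta\bar b\|y\|_\infty^2\le h(G(x))/2,$$

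and, for all $x$ and $j$,

$$\psi(x)-|\rho^j(x)|\ge\|x-U\xi\|^2+\eta\|y\|^2+h(G(x))/2.\tag{24}$$

With (21) and (23), this proves the statements about the minimizer and about $\|y\|_\infty$. It remains to check the hypotheses of Lemma 3.1 for $\|w\|\le1$.

(ii) We have $\|e\|\le3$, so $\|w\|^2\le\|x-U\xi\|^2+8\|y\|^2+6\|e\|$ by (21). Now use (23) and (24).

(iii) By (22), the Jacobian $F'(\xi_*)$ has the same row space as $E$. Thus $\Pi$ projects onto the range of $UE^T$. By (21),

$$\|\Pi v\|\le\|EU^Tv\|\le\|G'(x)v\|\qquad\text{for all }v.\tag{25}$$

In particular, $\|\Pi w\|\le\|e\|\le14\psi(x)$.

(i) The Hessians of $\phi$ and of $\langle V^Tc_j,F\rangle$ are diagonal, with entries bounded by absolute constants. By (18), (21) and (22), $\|G'(x)\|$ is also bounded by an absolute constant. Since $\nabla\phi(\xi_*)=0$, the gradients and Hessians of (20) are bounded as required. With $\theta=(\log2)/\tau$, the sum defining $\Psi_\tau$ factorizes:

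$$\Psi_\tau(x)=\|x-U\xi\|^2+\phi(\xi)+\theta^{-1}\mathbb E\log\big(2\cosh(\theta\langle\sigma,G(x)\rangle)\big).$$

The second part of (5) therefore equals

$$\theta\,\mathbb E\big[\operatorname{sech}^2(\theta\langle\sigma,G(x)\rangle)\,\langle\sigma,G'(x)v\rangle^2\big],\tag{26}$$

which is at most $\theta\|G'(x)v\|^2$.

(v) If $\psi(x)\le B\tau$, then $\theta\|G(x)\|\le3B$ by (19) and (24). The event $|\langle\sigma,G(x)\rangle|>4\|G(x)\|$ has probability at most $1/16$. By the Cauchy–Schwarz inequality, it accounts for at most a fraction $\sqrt3/4<1/2$ of $\mathbb E\langle\sigma,G'(x)v\rangle^2$. In view of (25), the quantity (26) is thus at least

$$\tfrac12\,\theta\operatorname{sech}^2(12B)\,\|\Pi v\|^2.$$

The first part of (5) is bounded by an absolute multiple of $\|v\|^2$. Hence (v) holds with a value $\omega_0(B)$ that depends only on $B$. □

Let $\mathbb R^n_k$ be the set of vectors in $\mathbb R^n$ whose components after the first $k$ are zero.

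**Lemma 4.2.** *If $\xi\in\mathbb R^n_k$ with $0\le k<n$, then*

$$F(\xi)\in\mathbb R^n_{k+1},\qquad\nabla\phi(\xi)\in\mathbb R^n_k,\qquad F'(\xi)\mathbb R^n_k\subseteq\mathbb R^n_{k+1},\qquad F'(\xi)^T\mathbb R^n_k\subseteq\mathbb R^n_k.$$

**Proof.** Expanding (18) gives

$$F^{s,1}(\xi)=\xi^{s,1}-(z^s)^2-4^{-s}+\tfrac14(y^{s-1})^2.$$

For $s>s_0$, the last two terms cancel when $z^{s-1}=0$. Number the components consecutively. The $i$th component of $F$ depends only on $\xi^{i-1}$, on $\xi^i$, and possibly on the square of one later coordinate. For $i\ge2$, it vanishes when these coordinates do. This proves the three statements about $F$. Finally, $\partial\phi/\partial z^s=\eta2^{-s}(b'(0)-2)=0$ when $z^s=0$. □

**Proof of Theorem 4.1.** Choose $s_0\ge2$ with $2^{1-s_0}\le\delta$, and let $s_1$ be the largest integer with $4^{-s_1}/14>t$. As $t\downarrow0$,

$$\frac n{\log^2(1/t)}\to\frac1{2\log^24}>\frac14.$$

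For small $t$, we may therefore assume that the algorithm makes exactly $n-1$ evaluations.

We choose the columns $U_k$ and $V_k$ when the $k$th evaluation is requested. Let $U_k$ be a unit vector orthogonal to the earlier columns of $U$ and to all points $x$ and directions $v$ in the first $k$ requests. Let $V_k$ be a unit vector orthogonal to the earlier columns of $V$ and to all vectors $\sum_j\mu^jc_j$ in these requests. After the algorithm stops, choose $U_n$ and $V_n$ in the same way, with $U_n$ also orthogonal to $\hat x$. Each choice involves fewer than $d=3n$ linear conditions.

For the $k$th request, the vectors $U^Tx$, $U^Tv$ and $V^T\sum_j\mu^jc_j$ lie in $\mathbb R^n_{k-1}$, however the later columns are chosen under these rules. By (20) and Lemma 4.2, the answer depends only on the first $k$ columns of $U$ and $V$. The answers can thus be given as the algorithm runs, and they are correct for the final problem.

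The last component of $U^T\hat x$ is zero, so $y^{s_1}=-2^{-s_1}$ at $\hat x$. Lemma 4.1 gives $\psi(\hat x)-\psi^*\ge4^{-s_1}/14>t$. □

The dimension in Theorem 4.1 has to grow. For fixed $d$, an algorithm can assemble the whole Jacobian in $d$ evaluations and take an SQP step.

### 4.2 Open-Loop Schemes and Short Steps

For iterations of the form (2), obstructions appear already in two variables. Let $x=(y,z)\in\mathbb R^2$, and consider the two functions

$$f^{1},f^{2}=\tfrac\lambda2(y^2+z^2)+\beta y\pm ay,\qquad\lambda\in[1,2],\quad a\in[1,\sqrt2],\quad\beta\in\{0,\tfrac12\}.\tag{27}$$

Here $x^*=0$ and $\psi(x)\ge(\|x\|^2+|y|)/2$, and (2) reads

$$y_{k+1}=y_k-\alpha_k\big(\lambda y_k+\beta+a\tanh(p_kay_k)\big),\qquad z_{k+1}=(1-\alpha_k\lambda)z_k.\tag{28}$$

The Hessian of $\psi_p(\cdot)$ is diagonal, with entries $\lambda+pa^2\operatorname{sech}^2(pay)$ and $\lambda$. By Lemma 3.1, the problems (27) have common constants, so one schedule achieves (17) on all of them. The next result shows that no schedule improves on the exponent $\sqrt k$.

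**Theorem 4.2.** *There is an absolute constant $A$ with the following property. For any sequences $\alpha_k\in\mathbb R$ and $p_k>0$, there is a problem (27) such that, for every $\delta>0$,*

$$\sup_{\|x_0\|\le\delta}\|x_k-x^*\|>\exp(-A\sqrt k)\qquad\text{for infinitely many }k.$$

**Proof.** See Appendix A. □

Finally, the long steps are indispensable. Theorem 3.4 of [4] shows that an error *bound* cannot decay faster than about $1/k$. For stepsizes of order $1/p_k$, a similar limit applies to the error itself, even if the parameters are chosen adaptively.

**Proposition 4.1.** *Consider (28) with $\beta=1/2$. Suppose that $|\alpha_k|\le C/p_k$ and $z_k\ne0$ for all $k$. Then $\sum_k(\psi(x_k)-\psi^*)=\infty$.*

**Proof.** Otherwise $\sum_k|y_k|<\infty$ and $z_k\to0$. If $p_k|y_k|\ge1/8$, then $|\alpha_k|\le8C|y_k|$. If not, then for large $k$ the factor multiplying $\alpha_k$ in the first equation of (28) is at least $1/8$, so $|\alpha_k|\le8|y_{k+1}-y_k|$. Hence $\sum_k|\alpha_k|<\infty$, and $z_k$ has a nonzero limit. This is a contradiction. □

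## 5 Conclusions

Near a minimizer with quadratic growth, gradient steps on the exponential smoothing reach tolerance $t$ in $O(\log^2(1/t))$ iterations, however degenerate the minimizer is. In terms of the constants of Definition 3.1, no deterministic first-order algorithm has a better order. The slow rates associated with smoothing can thus be removed by changing only the stepsizes and the precision schedule.

The upper bound is local for nonconvex problems, and its constants are conservative. We have not tested the schedule numerically. It remains open whether Theorem 4.1 extends to randomized algorithms, and for which semi-infinite problems the rate holds uniformly over discretizations.

## Appendix A. Proof of Theorem 4.2

Let $\log^-s=\max\{0,-\log s\}$. The constants $c_1,C_1,C_2,\dots$ below are positive and absolute. We need two elementary estimates.

**Lemma A.1.** *For all $u,v\in\mathbb R$ and $R>0$,*

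$$\int_1^2\log^-|1-vs|\,ds\le C_1\min\{1,|v|\},\tag{29}$$

$$\max_{0\le s\le R}|u(s-\tanh s)+v\tanh s|\ge c_1R\min\{|u|,|v|\}.\tag{30}$$

**Proof.** If $|v|\le1/4$, the integrand in (29) is at most $4|v|$. Otherwise $|1-vs|\ge|s-1/v|/4$, and the integral is at most $2+\log4$.

For (30), let $X=u(R-\tanh R)$ and $Y=v\tanh R$. The function takes the value $X+Y$ at $R$ and the value $\theta_1X+\theta_2Y$ at $R/2$, where

$$\theta_1=\frac{R/2-\tanh(R/2)}{R-\tanh R},\qquad\theta_2=\frac{\tanh(R/2)}{\tanh R}.$$

By strict concavity of $\tanh$ on $(0,\infty)$, we have $0<\theta_1<1/2<\theta_2<1$. The difference $\theta_2-\theta_1$ tends to $3/8$ as $R\to0$ and to $1/2$ as $R\to\infty$, so it is bounded away from zero. The larger of the two values, in modulus, is therefore at least $c_1(|X|+|Y|)\ge c_1R\min\{|u|,|v|\}$. □

**Proof of Theorem 4.2.** Let $\epsilon_k=\exp(-A\sqrt k)$, and suppose that some schedule violates the conclusion. We show that $A$ is bounded by an absolute constant.

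For $k_0\in\mathbb N$, consider the pairs $(\lambda,a^2)\in[1,2]^2$ such that $\|x_k\|\le\epsilon_k$ for both values of $\beta$, all $k\ge k_0$, and all $\|x_0\|\le1/k_0$. These sets are closed and increase to the whole square. Fix $k_0$ so that the set, which we call $S$, has area at least $1/2$, and put $\delta=1/k_0$. The average of a nonnegative function over $S$ is at most twice its integral over the square.

Call step $k$ *long* if $|\alpha_k|\ge1/(k+1)$, and let $\nu(n)$ be the number of long steps with $k<n$. Taking $x_0=(0,\delta)$ in (28), we find on $S$ that

$$A\sqrt n+\log\delta\le\sum_{k<n}\log^-|1-\alpha_k\lambda|\qquad\text{for }n\ge k_0.$$

We average over $S$ and use (29). The steps that are not long contribute $O(\log n)$, so

$$\liminf_{n\to\infty}\nu(n)/\sqrt n\ge A/(2C_1).\tag{31}$$

Next, consider parameters in $S$ and a long step with $k$ large. By (28),

$$|\beta+a\tanh(p_kay_k)|\le(2k+4)\epsilon_k\le1/4.\tag{32}$$

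For $\beta=1/2$, this forces $p_k\ge1/(8\epsilon_k)$.

For $\beta=0$, each update of $y$ is odd and continuous. The values of $y_k$ obtained from $|y_0|\le\delta$ and $z_0=0$ therefore form an interval $[-R_k,R_k]$. At a long step, (32) gives $\tanh(p_kaR_k)\le1/4$, and hence $\tanh(p_kaR_k)\ge p_kaR_k/2$. Thus there is a $k_1$, common to all parameters in $S$, such that every long step with $k\ge k_1$ satisfies

$$R_{k+1}\ge\big(|\alpha_k|(p_k/2-2)-1\big)R_k\ge\epsilon_k^{-1/2}R_k.\tag{33}$$

For every step, (30) with $s=p_kay$ gives

$$R_{k+1}\ge c_1\min\{|1-\alpha_k\lambda|,\ |1-\alpha_k\lambda-\alpha_kp_ka^2|\}\,R_k.\tag{34}$$

The average over $S$ of $\log^-$ of the factor in (34) is at most an absolute constant $C_2$. To see this for the second term of the minimum, factor out $1-\alpha_k\lambda$, and apply (29) first in $a^2$ and then in $\lambda$.

We have $R_0=\delta$ and $R_n\le1$ for $n\ge k_0$. Taking logarithms in (33) and (34) and averaging over $S$, we obtain

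$$\frac A2\sum_{\substack{k_1\le k<n\\ k\text{ long}}}\sqrt k\le C_2n+\log(1/\delta).$$

For large $n$, there are thus at most $C_3\sqrt n/A$ long steps in $[n/2,n)$. Summing over dyadic intervals yields $\limsup_n\nu(n)/\sqrt n\le C_4/A$. Together with (31), this gives $A^2\le2C_1C_4$. The theorem therefore holds for any larger $A$. □
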